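\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\by}{\mathbf y}
\newcommand{\bn}{\mathbf n}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fy}{\mathfrak y}

\title{Exact hexagonal extremizers for Fisher-information convexity at low contrast along the two-dimensional heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher information is not log-convex along the planar heat flow, and the best known counterexamples are hexagonal. We prove that hexagonal order is forced when the density has low contrast. The contrast of $f$ is the scale-invariant number $\sqrt{IM}/|I'|$, where $M=\int f|\nabla\log f|^2|\nabla^2\log f|^2$. For all sufficiently small $\sigma>0$, the sharp constant in $II''\geq c\,(I')^2$ among densities of contrast at most $\sigma$ is an analytic function
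\[
c(\sigma)=1-\frac{\sigma}{4\sqrt5}+\frac{8251}{128000}\sigma^2+O(\sigma^3).
\]
The constant is the same for Gaussian convolutions of probability measures and for smooth positive periodic densities with arbitrary period lattice. Up to similarities and normalization there is exactly one extremizer, a hexagonal crystal, and near-extremizers are locally close to it with a quantitative bound. We also obtain, for every sufficiently large $\Lambda$ and with no restriction on contrast, the sharp constant and the extremizer in $I(I''+\Lambda M)\geq c\,(I')^2$. The proof uses no computer. The thresholds on $\sigma$ and $\Lambda$ are not explicit, and the case $\Lambda=0$ is not settled.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^2$ and let $\gamma_t$ be the centered Gaussian density of covariance $t\mathbf 1$. The density $f_t=\mu*\gamma_t$ solves $\p_tf_t=\frac12\Delta f_t$. With $u=\log f_t$, its Fisher information is
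\begin{equation}
I(t)=\int f_t\,u_iu_i .
\end{equation}
Subscripts on $u$ denote derivatives, and we sum over repeated indices.

Cheng and Geng \cite{CG} conjectured that
\begin{equation}\label{eq:main}
II''\geq c\,(I')^2
\end{equation}
holds with $c=1$. This is true on the line, by Ledoux, Nair, and Wang \cite{LNW}. In the plane, Liu and Gao \cite{LG} obtained $c=1/2$, and Zou, Fan, Gao, and Wang \cite{ZFGW} refuted $c=1$ with a small hexagonal perturbation of the uniform density. Abu-Ajamieh and Huo \cite{AH} then placed the sharp planar constant $c_*$ between $0.926764$ and $0.941767$. Their lower bound is a sum-of-squares certificate, and their upper bound is a Fourier profile on the triangular lattice. They asked whether an extremizing sequence lies behind the closeness of these numbers.

In both constructions the lattice is an ansatz. Here we derive it from the inequality, in the regime where the oscillations of $u$ are weak on average. Put
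\begin{equation}
M=\int f\,(u_iu_i)(u_{jk}u_{jk}),\qquad \sigma[f]=\frac{\sqrt{IM}}{|I'|}.
\end{equation}
We call $\sigma[f]$ the \emph{contrast}. Like $II''/(I')^2$, it is unchanged by dilations and by multiplying $f$ by a constant. It equals $\sqrt2$ for an isotropic Gaussian. For a small periodic perturbation of a constant it is asymptotically proportional to the amplitude, so it tends to zero along every nonconstant periodic heat flow. As $\sigma\to\infty$, the best constant in \eqref{eq:main} under the constraint $\sigma[f]\leq\sigma$ decreases to $c_*$.

Our main result, Theorem~\ref{thm:main}, solves this extremal problem for $0<\sigma\leq\sigma_0$:
\begin{equation}\label{eq:result}
\boxed{\sigma[f]\leq\sigma\ \Longrightarrow\ II''\geq c(\sigma)(I')^2,\qquad
c(\sigma)=1-\frac{\sigma}{4\sqrt5}+\frac{8251}{128000}\sigma^2+O(\sigma^3).}
\end{equation}
The number $c(\sigma)$ is exactly the ratio $II''/(I')^2$ of a particular density with a triangular period lattice and sixfold symmetry. This crystal is the only extremizer, up to similarities and normalization. Heat flows of probability measures approach $c(\sigma)$ but never attain it, and every extremizing sequence crystallizes wherever it carries Fisher information. We deduce this from a sharp inequality that holds for every $\mu$, every $t>0$, and every $\Lambda\geq\Lambda_0$:
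\begin{equation}\label{eq:result2}
\boxed{I\,(I''+\Lambda M)\geq C_\Lambda(I')^2,\qquad C_\Lambda=1-\frac1{320\Lambda}+O(\Lambda^{-2}).}
\end{equation}

The proof has two parts. A sum-of-squares identity solves a limiting problem for solutions of the Helmholtz equation. We then correct this identity by currents built from the locally nearest crystal, so that it remains sharp at positive contrast.

The auxiliary parameter $\tau$ and the form of the certificate, squares plus a weighted divergence, are taken from \cite{AH}. The three-wave mechanism and the Gaussian envelope are from \cite{ZFGW}. That three-wave resonances favor hexagons is classical in the Landau theory of freezing \cite{AM}. We also use the symbol calculus of Gel'fand and Dikii \cite{GD} and the pairing of four-wave resonances on a circle, familiar from Zygmund \cite{Z}. Separating defects from a nearly perfect, unstressed crystal follows the strategy of Theil \cite{T} for particle systems. Muratov and Simon \cite{MS} prove crystallization of point charges by null-Lagrangian calibrations.

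\paragraph{Scope.}
Small contrast is one integral condition. We assume no symmetry, periodicity, or pointwise closeness to a constant. The thresholds $\sigma_0$ and $\Lambda_0$ come from compactness arguments and are not computed. We do not determine $c_*$ or narrow the interval of \cite{AH}.

\section{Heat-flow identities in index notation}

Call a smooth, positive, nonconstant function $f=e^u$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $f$ is periodic under a lattice of rank two, and integrals are taken over one cell;
\item $fP$ is integrable on $\R^2$ for every polynomial $P$ in the derivatives of $u$.
\end{itemize}
Every $\mu*\gamma_t$ is admissible, because its normalized derivatives are conditional expectations of Hermite polynomials \cite[\S3.5]{AH}. Write $\avg{O}=\int fO$ and
\begin{equation}
r=u_iu_i,\quad q=u_{ij}u_{ij},\quad h=u_{ii},\quad s=u_iu_{ij}u_j,\quad
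d_3=u_{ijk}u_{ijk}-2u_{ij}u_{jk}u_{ki}.
\end{equation}
Along the heat flow one has \cite[\S2]{AH}
\begin{equation}
I=\avg r,\qquad -I'=Q:=\avg q,\qquad I''=D:=\avg{d_3}.
\end{equation}
We use these formulas as definitions for any admissible $f$. Then $M=\avg{rq}$, and we set $\cR[f]=ID/Q^2$. The mass of $f$ cancels from $\cR$ and $\sigma$, so we do not normalize it.

Let $\D_i=\p_i+u_i$. We write $\simeq$ for equality modulo a term $\D_iV_i$. Such a term has zero average when $fV$ and its divergence are integrable. Direct differentiation gives
\begin{equation}
\begin{aligned}
\D_i(u_{jk}u_{ijk}-u_{ij}h_j)&=u_{ijk}u_{ijk}-h_ih_i+\tfrac12u_iq_i-u_iu_{ij}h_j,\\
\D_i(qu_i)&=u_iq_i+qh+qr,\\
\D_i(h^2u_i)&=2hu_ih_i+h^3+h^2r,\\
\D_i(hu_{ij}u_j)&=u_iu_{ij}h_j+hu_ih_i+hq+hs,\\
\D_i(u_{ij}u_j)&=u_ih_i+q+s,\\
\D_i(ru_i)&=2s+hr+r^2.
\end{aligned}
\end{equation}
In two dimensions $2u_{ij}u_{jk}u_{ki}=3hq-h^3$. Adding the first four lines to $d_3$ with weights $-1,\frac12,-1,\frac52$ yields $d_3\simeq h_ih_i+B_ih_i+\Upsilon$, where
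\begin{equation}
B_i=\tfrac72u_{ij}u_j+\tfrac12hu_i,\qquad \Upsilon=\tfrac52hs-h^2r+\tfrac12rq.
\end{equation}
Let $A=\Delta+1$ and $a=\nabla Au$. The last two lines then give
\begin{equation}\label{eq:normal}
\boxed{d_3-2q+r\simeq a_ia_i+B_ia_i+\tfrac14hr+\tfrac34r^2+\Upsilon,\qquad q-r\simeq-u_ia_i-s.}
\end{equation}

\section{The exact lower-bound certificate}

Time plays no role in this section, and we reuse the letter $t$.

\subsection{Auxiliary parameters}

For small $\eps>0$ consider
\begin{equation}\label{eq:F}
F=D-2c\tau Q+c\tau^2I+\frac{M}{40\eps},\qquad c=\frac1{1+\eps\beta},\qquad c\tau=1+\eps\alpha.
\end{equation}
We will choose bounded $\alpha,\beta$ so that $F\geq0$, with equality on a crystal.

Write $u=\eps v$ and $p=\nabla v$. This is only a change of variables, and $v$ may be large. In Sections~3 and~4.1 the quantities $r,q,h,s,a,B,\Upsilon$ are formed from $v$, and $\D_i=\p_i+\eps v_i$. By \eqref{eq:normal}, $F=\eps^3\int f\ell$ with
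\begin{equation}\label{eq:ell}
\begin{aligned}
\ell={}&\eps^{-1}|a|^2+(B+2\alpha p)\cdot a+\bigl(\beta(1+\eps\alpha)^2+\eps\alpha^2\bigr)r\\
&+\tfrac14hr+\tfrac1{40}rq+\eps\bigl(2\alpha s+\tfrac34r^2+\Upsilon\bigr).
\end{aligned}
\end{equation}

\subsection{The reference crystal}\label{sec:crystal}

Let $k_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ and $\phi=\sum_{j=0}^5e^{ik_j\cdot x}$. Let $\Gamma$ be the group generated by the periods of $\phi$ and the rotation through $\pi/3$. Denote by $\phi_n$ the sum of $e^{iK\cdot x}$ over $K\in\mathbb Zk_0+\mathbb Zk_1$ with $|K|^2=n$. For $v=\phi$ we have $h=-\phi$ and
\begin{equation}\label{eq:shells}
\phi^2=6+2\phi_1+2\phi_3+\phi_4,\quad r=6+\phi_1-\phi_3-\phi_4,\quad q=6+\tfrac12\phi_1+\tfrac12\phi_3+\phi_4.
\end{equation}

Take $v=\lambda\phi+\eps\psi$, where $\psi$ is $\Gamma$-invariant and has no modes with $|K|\leq1$. The mean of $f\ell$ over a cell is
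\begin{equation}\label{eq:reduced}
\mathcal F=V+\eps G(\lambda,\beta,\alpha,\psi,\eps),\qquad V=6\beta\lambda^2-\tfrac32\lambda^3+\tfrac34\lambda^4.
\end{equation}
Here $G$ is analytic for $\psi$ in the Sobolev space $H^m$, $m\geq8$. At $\eps=0$ it is the mean of $|\nabla A\psi|^2$, plus $6\lambda^2\alpha^2$, plus an affine function of $(\alpha,\psi)$. Consider the system
\begin{equation}\label{eq:system}
\mathcal F=0,\qquad\p_\lambda\mathcal F=0,\qquad\p_\alpha G=0,\qquad\p_\psi G=0.
\end{equation}
At $\eps=0$ it has a solution with $\lambda=1$ and $\beta=\frac18$, where $V=\frac34\lambda^2(1-\lambda)^2$. The linearization there is triangular, with diagonal entries $6$, $\frac32$, $12$, and the isomorphism $-2\Delta A^2:H^m\to H^{m-6}$.

The implicit function theorem gives a solution analytic in $\eps$. From now on $\alpha,\beta,c=c_\eps,\tau=\tau_\eps$ take these values. We write $v_\eps=\lambda\phi+\eps\psi$ and $f^{\rm hex}_\eps=e^{\eps v_\eps}$. Since $m$ is arbitrary, in every $C^m$ norm
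\begin{equation}\label{eq:veps}
v_\eps=\phi+O(\eps),\qquad \eps^{-1}Av_\eps=A\psi|_{\eps=0}+O(\eps).
\end{equation}
The crystal has three properties.
\begin{enumerate}
\item[(C1)] The mean of $f\ell$ is zero, and $Q/I=\tau_\eps$. These are the equations $F=\p_\tau F=0$.
\item[(C2)] It solves the Euler--Lagrange equation of $\int f\ell$. Indeed, the Euler--Lagrange expression is $\Gamma$-invariant. By \eqref{eq:system} it is orthogonal to $1$, to $\phi$, and to every $\psi$, so it vanishes. The equation has principal part $\Delta^3$, so $v_\eps$ is smooth.
\item[(C3)] The mean of $f\ell$ is stationary under linear changes of $x$. For dilations this follows from (C1), for rotations from invariance, and for traceless symmetric maps from sixfold symmetry.
\end{enumerate}

\subsection{A bound for large gradients}

Below, $C$ denotes constants independent of $v$ and of small $\eps$. Young's inequality gives $\ell\geq\frac1{2\eps}|a|^2+\frac1{80}rq-Cr$. Let $\theta(r)=r/(1+\eps r)$. Since $\theta\leq\min(r,\eps^{-1})$ and $0<\theta'\leq1$,
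\begin{align*}
-\D_i(\theta v_{ij}v_j)&=\theta r-2\theta'|\nabla^2v\,p|^2-\theta(p\cdot a+q+\eps s)
\geq\tfrac34\theta r-\eps^{-1}|a|^2-\tfrac72rq-\tfrac12r,\\
\eps\D_i(r^2v_i)&=\eps(4rs+r^2h)+\eps^2r^3\geq\tfrac12\eps^2r^3-18rq.
\end{align*}
We add $1/2000$ times these two divergences to $\ell$ and keep the name $\ell$. The term $Cr$ is absorbed by $\theta r$ up to a constant. Hence, for some $\kappa_1>0$,
\begin{equation}\label{eq:crude}
\ell\geq\kappa_1\cE-C,\qquad \cE=\eps^{-1}|a|^2+rq+\theta r+\eps^2r^3.
\end{equation}
We also have $r\leq C(1+\cE)$ and
\[
\Delta(\sqrt f\,p)=\sqrt f\,\bigl[a-p+\eps\nabla^2v\,p+(\tfrac\eps2h+\tfrac{\eps^2}4r)p\bigr].
\]
The interior estimate $|g(x)|^2\leq C\int_{B(x,1)}(|g|^2+|\Delta g|^2)$ therefore gives
\begin{equation}\label{eq:sup}
f(x)|p(x)|^2\leq C\int_{B(x,1)}f(1+\cE).
\end{equation}

Write $\ell=\eps^{-1}|a|^2+W_\eps(p,\nabla p,a)$. The function $W_\eps$ vanishes to second order at the origin and is a polynomial of degree at most two in $(\nabla p,a)$. On bounded sets of $p$, its coefficients and their derivatives are within $O(\eps)$ of those of the quartic polynomial
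\begin{equation}\label{eq:W0}
W_0=(B+2\alpha|_{\eps=0}\,p)\cdot a+\tfrac18r+\tfrac14hr+\tfrac1{40}rq-\tfrac1{2000}\p_i(rv_{ij}v_j).
\end{equation}

\subsection{The local polynomial identity}

For a real function $w$, set $\p_\pm=-i(\p_1\pm i\p_2)$ and $w_{\pm n}=\p_\pm^nw$ for $n\geq0$. Subscripts on $w$ always have this meaning, and $\overline{w_n}=(-1)^nw_{-n}$. If $Aw=0$, then
\begin{equation}\label{eq:shift}
\p_\pm w_n=w_{n\pm1}\qquad(n\in\mathbb Z).
\end{equation}
In this subsection we treat the $w_n$ as variables with the rule \eqref{eq:shift}. We write $\sim$ for equality modulo divergences of polynomial vector fields.

The \emph{symbol} of $w_{n_1}\cdots w_{n_k}$ is the symmetrization of $\zeta_1^{n_1}\cdots\zeta_k^{n_k}$. This identifies forms of degree $k$ with $\mathbb C[\mathsf e_1,\dots,\mathsf e_{k-1},\mathsf e_k^{\pm1}]$, where the $\mathsf e_j$ are the elementary symmetric functions. The operators $\p_+$ and $\p_-$ multiply symbols by $\mathsf e_1$ and $\mathsf e_{k-1}/\mathsf e_k$. A form is thus a divergence exactly when its symbol vanishes on $\mathsf e_1=\mathsf e_{k-1}=0$. For $k=2,3,4$, this means that it vanishes at
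\begin{equation}\label{eq:res}
(\zeta,-\zeta),\qquad(\zeta,e^{2\pi i/3}\zeta,e^{4\pi i/3}\zeta),\qquad(\zeta,-\zeta,\zeta',-\zeta'),
\end{equation}
respectively. It suffices to take $|\zeta|=|\zeta'|=1$.

Put $t=\frac12(\zeta/\zeta'+\zeta'/\zeta)$. The symbols of $h,r,q$ are $-1,-t,t^2$. Evaluating at \eqref{eq:res} gives $r\sim w^2$, $hr\sim-\frac12w^3$, and $rq\sim\frac13w^4$. Thus
\begin{equation}\label{eq:limit}
120\,W_0(\nabla w,\nabla^2w,0)\sim w^4-15w^3+15w^2.
\end{equation}

Let $[P]$ be the quadratic form whose symbol is the homogeneous symmetric Laurent polynomial $P(\zeta,\zeta')$. Its conjugate has symbol $\overline{P(-\zeta,-\zeta')}$. Three times the symbol of $|[P]|^2$ at the last point of \eqref{eq:res} is therefore
\begin{equation}\label{eq:kernel}
\operatorname{Re}\bigl(P(\zeta,-\zeta)\overline{P(\zeta',-\zeta')}\bigr)+|P(\zeta,\zeta')|^2+|P(\zeta,-\zeta')|^2.
\end{equation}
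We call this the \emph{contribution} of the square. To reproduce $w^4$, the contributions must add up to $3$.

\paragraph{The main squares.}
Take real polynomials $P_0,P_1$ with $P_0(-1)=P_1(-\frac12)=1$, each vanishing at the other three of the nodes $\pm1,\pm\frac12$. Define
\begin{equation}
S_*=[\zeta\zeta'P_0(t)],\qquad S_n=[(\zeta+\zeta')^nP_1(t)]-2w_n\quad(0\leq n\leq7).
\end{equation}
By \eqref{eq:res}, the cubic and quadratic parts of $|S_n|^2$ are equivalent to $-4w^3$ and $4w^2$. So $\frac32|S_*|^2+\frac{15}{32}\sum_n|S_n|^2$ matches \eqref{eq:limit} in these degrees. In degree four, the contribution still missing is
\[
\Omega(t)=\Omega_0(t)-\sum_\pm\bigl(\tfrac32P_0^2+\tfrac{15}4\Omega_*P_1^2\bigr)(\pm t),\qquad
\Omega_0=\tfrac92-3t^2,\qquad \Omega_*=\tfrac18\sum_{n=0}^7(2+2t)^n.
\]
Let $\Pi=(1-t^2)(1-4t^2)^2=\frac14|\zeta^6-\zeta'^6|^2$. We choose $P_0,P_1$ so that $\Omega/\Pi$ is a polynomial that is strictly positive on $[-1,1]$, as follows.

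First use the smooth functions $\chi_0\sqrt{2\Omega_0/3}$ and $\chi_1\sqrt{4\Omega_0/(15\Omega_*)}$ in their place. Here $\chi_0,\chi_1:[-1,1]\to[0,1]$ are supported in $[-1,-0.9]$ and $[-0.6,-0.4]$. They equal $1$ only at $-1$ and $-\frac12$, respectively, and $\chi_0'(-1)<0$, $\chi_1''(-\frac12)<0$. Then $\Omega=\Omega_0\bigl(1-\sum_{j,\pm}\chi_j(\pm t)^2\bigr)$, so $\Omega/\Pi$ is continuous and positive. Now approximate both functions in $C^2$ by polynomials with the same values and first derivatives at the nodes. The new $\Omega$ is divisible by $\Pi$, and the quotient changes by a uniformly small amount.

\paragraph{The remaining squares.}
Fix $N\geq7$ so that $S_*$ and the $S_n$ involve only $Z=(w_n)_{|n|\leq N}$. Consider the minors
\begin{equation}
w_{n+6}w_l-w_{l+6}w_n\qquad(-N\leq n,l\leq N-6).
\end{equation}
Their symbols are $\frac12(\zeta^6-\zeta'^6)(\zeta^n\zeta'^l-\zeta^l\zeta'^n)$, so each square contributes $\Pi$ times an even polynomial. Include all these squares with a small positive weight. The missing contribution becomes $\Pi\Omega_1$, where $\Omega_1$ is even and positive on $[-1,1]$.

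For large $k$, the polynomial $\Omega_2=\Omega_1+(1+t)t^{2k+1}$ is positive on $[-1,\infty)$. Factoring it over $\R$ shows that $\Omega_2=\sum_jU_j^2+(1+t)\sum_jV_j^2$ for real polynomials $U_j,V_j$. Let $P_\#=\frac14(\zeta^6-\zeta'^6)(\zeta-\zeta')$, so that $|P_\#|^2=\frac12(1-t)\Pi$. The squares of $[P_\#U_j]$ and $[2^{-1/2}(\zeta+\zeta')P_\#V_j]$ together contribute
\[
\tfrac12\Pi\,\bigl((1-t)\Omega_2(t)+(1+t)\Omega_2(-t)\bigr)=\Pi\Omega_1.
\]
Collect all these polynomials, with their weights and the factor $120^{-1/2}$, into a vector $S$. We have proved that, under \eqref{eq:shift},
\begin{equation}\label{eq:cert}
\boxed{W_0(\nabla w,\nabla^2w,0)=|S|^2+\p_iJ_i,}
\end{equation}
where $J$ is a polynomial with terms of degrees two to four. Both $W_0$ and $|S|^2$ are rotation invariant. By averaging, we may take $J$ real and rotation equivariant.

\subsection{Where the squares vanish}

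Let $S^\circ(Z)$ consist of $S_*$, the $S_n$, and the minors. Put $z=(w_n)_{|n|\leq6}$ and $z^+=(w_n)_{|n|\leq7}$. All vectors satisfy $\overline{w_n}=(-1)^nw_{-n}$. Let $\mathcal H$ be the set of vectors $Z$ of the functions $\phi\circ g$ at the origin, for $g\in SE(2)$.

\begin{lemma}\label{lem:zeros}
The zero set of $S^\circ$ is $\mathcal H\cup\{0\}$, and $S$ vanishes on every $\phi\circ g$. The map $g\mapsto z$ embeds the compact manifold $\Gamma\backslash SE(2)$. At points of $\mathcal H$, the kernel of $dS^\circ$ is the tangent space of $\mathcal H$. Moreover,
\begin{equation}\label{eq:coercive}
|Z|^4\leq C(1+|S^\circ|^2)\ \text{ for all }Z,\qquad |z^+|\leq C|S^\circ|\ \text{ for small }Z.
\end{equation}
\end{lemma}

\begin{proof}
The rows $(w_n)$ and $(w_{n+6})$, $-N\leq n\leq N-6$, have equal norms. If the minors vanish and $Z\ne0$, then $w_{n+6}=\nu w_n$ with $|\nu|=1$. Hence $w_n=\sum_{j\in\mathbb Z_6}c_j\zeta_j^n$, where $\zeta_j=e^{i\pi j/3}\zeta_0$ are the sixth roots of $\nu$ and $c_{j+3}=\overline{c_j}$. The vector $z$ determines $\nu$ and, up to relabeling, the $c_j$, and it does so smoothly. This gives the embedding. On such sequences,
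\[
S_n=2\sum_j\zeta_j^n(c_{j-1}c_{j+1}-c_j),\qquad S_*=-\sum_j\zeta_j^2|c_j|^2,
\]
and the other components of $S$ vanish. So all $S_n$ vanish exactly when $c_{j-1}c_{j+1}=c_j$ for all $j$. This forces $|c_j|=1$ and $c_1=c_0c_2$, which describes $\mathcal H$. There $S_*=0$ as well.

Let $\dot Z\in\ker dS^\circ$ at a point of $\mathcal H$. The linearized minors give $\dot w_{n+6}-\nu\dot w_n=\dot\nu w_n$ for some $\dot\nu$. Equality of the row norms makes $\dot\nu/\nu$ imaginary. After subtracting a multiple of the infinitesimal rotation $(inw_n)$, we have $\dot\nu=0$, so $\dot w_n=\sum_jb_jc_j\zeta_j^n$. The linearized $S_n$ give $b_{j-1}+b_{j+1}=b_j$, and hence $b_{j+3}=-b_j$. Since also $b_{j+3}=\overline{b_j}$, the $b_j$ are imaginary. Thus $\dot Z$ is an infinitesimal translation.

If the quadratic parts of $S^\circ$ vanish, then $c_{j-1}c_{j+1}=0$ for all $j$. At most one opposite pair of the $c_j$ survives, and $S_*=0$ removes it. By homogeneity $|Z|^2\leq C(|S^\circ|+|Z|)$, which gives the first bound. Similarly, the minors and $z^+$ vanish together only at $0$, so $|Z|^2\leq C(|S^\circ|+|z^+|^2)$. The definition of $S_n$ gives $|z^+|\leq C(|S^\circ|+|Z|^2)$, and the second bound follows.
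\end{proof}

\subsection{Comparison with the nearest crystal}

Now let $f=e^{\eps v}$ be any admissible density. Fix a radial $\varrho\in C_c^\infty(B(0,1))$ whose Fourier transform is $0$ at the origin and $1$ on the unit circle. We evaluate $Z$, $S$, and $J$ on $w=\varrho*v$. Since $\varrho$ is the divergence of a smooth radial field supported in the unit disc, $w$ and its derivatives are local averages of $p$. Choose $N'$ so that $S$ and $\p_iJ_i$ involve at most $N'$ derivatives, and put
\begin{align*}
\by[v]&=\bigl(p,\ \nabla p,\ a,\ (\p^\gamma w)_{|\gamma|\leq N'}\bigr),\\
\bn[v]&=\bigl(a,\ p-\nabla w,\ \nabla p-\nabla^2w,\ (\p^\gamma Aw)_{|\gamma|\leq N'-2}\bigr).
\end{align*}
Square brackets indicate the function on which a quantity is evaluated.

Let $\Phi$ be a real radial fundamental solution of $A$. By the mean value property, $\mathsf k=\Phi-\varrho*\Phi$ vanishes outside the unit disc. Also $v-w=\mathsf k*Av$, and $\mathsf k,\nabla\mathsf k\in L^1$. Hence every component of $\bn$ other than $a$ is a convolution of $a$ with an integrable kernel supported in that disc.

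The polynomial $W_0-|S|^2-\p_iJ_i$ in $\by$ vanishes when $\bn=0$, by \eqref{eq:cert}. Consequently
\begin{equation}\label{eq:tilde}
\tilde\ell:=\ell-\D_iJ_i=\eps^{-1}|a|^2+|S|^2+\mathbf b(\by)\cdot\bn+\eps\,\mathcal U_\eps(\by).
\end{equation}
In the variables $(\nabla p,a)$, the polynomial $\mathbf b$ can be taken of degree at most one, and $\mathcal U_\eps$ has degree at most two. Their coefficients are locally bounded with all derivatives, uniformly in $\eps$.

\paragraph{Reference states.}
A \emph{crystal} will now mean a function $v_\eps\circ g+\text{const}$ with $g\in SE(2)$. A \emph{reference state} is a crystal or a constant. By Lemma~\ref{lem:zeros} and \eqref{eq:veps}, the vectors $z$ of crystals form an embedded copy $\mathcal M_\eps$ of $\Gamma\backslash SE(2)$, which converges smoothly as $\eps\to0$. Fix $\rho_0>0$ so that the nearest-point projection onto $\mathcal M_\eps\cup\{0\}$ is uniformly smooth within distance $3\rho_0$.

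For each $x$, choose measurably a reference state $\pi_x$ that minimizes $|z[v-\pi_x](x)|$. Call the minimum $\rho(x)$, and fix the additive constant by $\pi_x(x)=v(x)$. Define
\[
\eta_x=v-\pi_x,\qquad Y(x)=a[\eta_x](x),\qquad\Sigma(x)=|S[v](x)-S[\pi_x](x)|.
\]
Note that $|a-Y|\leq C\eps$.

\paragraph{The cutoff.}
We will choose a large $T\geq10$, then a large $L$, and finally a small $\eps$. Constants $C$ are independent of all three. The symbols $\lesssim$ and $O(\cdot)$ allow dependence on $T$ and $L$.

Let $d(x)$ be the distance from $x$ to $\{|p|\geq L\}$. Choose $\omega:\R^2\to[0,1]$, a function of $d$, with $\omega=0$ for $d\leq T$, $\omega=1$ for $d\geq2T$, and $|\nabla\omega|\leq1/T$. Along segments of length at most $3T$ on which $|p|\leq L$, the weight $f$ changes by at most a factor of two. We use this whenever we shift an argument. Set $X_0=\{d\leq3T\}$ and
\begin{equation}
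\|g\|^2=\int_{d>T}f|g|^2,\qquad\fy^2=\int f|Y|^2,\qquad\fd^2=\fy^2+\int\omega f\Sigma^2+\int_{X_0}f.
\end{equation}
The numbers $\fy$ and $\fd$ are finite, since $w$ and its derivatives are bounded on $\{d>1\}$.

\begin{lemma}\label{lem:near}
For small $\eps$, $|z^+[\eta_x](x)|\lesssim\Sigma(x)$ whenever $d(x)>1$.
\end{lemma}

\begin{proof}
Otherwise there are $\eps\to0$, bounded vectors $Z$, and vectors $Z'$ of nearest reference states with $|S^\circ(Z)-S^\circ(Z')|=o(|z^+-z'^+|)$. Since $S^\circ(Z')\to0$, a subsequence of the $Z$ converges to a point of $\mathcal H\cup\{0\}$. If the limit is $0$, then eventually $Z'=0$, which contradicts \eqref{eq:coercive}. Otherwise $Z'$ has the same limit, and a limit of $(Z-Z')/|Z-Z'|$ lies in $\ker dS^\circ$. This unit vector is tangent to $\mathcal H$. By the choice of $Z'$, its $z$-part is normal to $\mathcal M_0$. This contradicts the embedding in Lemma~\ref{lem:zeros}.
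\end{proof}

Let $X$ be the union of $X_0$ and all closed unit discs centered in $\{\rho\geq\rho_0\}$. On $\{d>1\}$ we have $|\nabla\rho|\lesssim1$. So $\int_{B(x,2)}\Sigma^2\gtrsim1$ for $x\in X\setminus X_0$, by Lemma~\ref{lem:near}. Integrating against $f$ gives
\begin{equation}\label{eq:X}
\int_Xf\lesssim\fd^2.
\end{equation}

On the open set $\{d>T,\ \rho<3\rho_0\}$, the state $\pi_x$ depends smoothly on $x$. Its derivatives $\xi_i=\p\pi_x/\p x_i$ have the form
\[
\xi_i(y)=b_i+\bigl(b_i'+b_i''(y-x)^\perp\bigr)\cdot\nabla\pi_x(y),\qquad b_i,b_i''\in\R,\quad b_i'\in\R^2,
\]
with $b_i'=b_i''=0$ if $\pi_x$ is constant. Let $|\xi|(x)$ be the sum of the absolute values of these coefficients. Put $|\xi|=0$ outside this open set.

\begin{lemma}\label{lem:rigid}
With norms taken in $x$, and uniformly for $|y|\leq1$,
\begin{align}
\|a[\eta_x](x+y)\|+\|\bn[\eta_x](x)\|&\lesssim\fy+\eps\fd,\label{eq:stiff}\\
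\|\xi\|+\|(\eta_x,\nabla\eta_x,\nabla^2\eta_x)(x+y)\|+\|\by[\eta_x](x)\|&\lesssim\fd.\label{eq:soft}
\end{align}
Derivatives of $\eta_x$ are taken with the subscript $x$ held fixed.
\end{lemma}

\begin{proof}
The rule \eqref{eq:shift} holds up to derivatives of $Aw$. So for any function $\eta$,
\begin{equation}\label{eq:lin}
|\nabla z[\eta]|+|\nabla\eta|+|\nabla^2\eta|\leq C\bigl(|z^+[\eta]|+|\bn[\eta]|\bigr).
\end{equation}
Suppose $\pi=\pi_x$ is a crystal, and let $\mathrm{pr}$ be the projection onto $\mathcal M_\eps$. Differentiating $z[\pi_x](x)=\mathrm{pr}(z[v](x))$ gives, at $x$,
\[
z[\xi_i]=d\,\mathrm{pr}\bigl(\p_iz[\eta_x]\bigr)+(d\,\mathrm{pr}-\mathbf 1)\,\p_iz[\pi].
\]
The last term is at most $C\rho$, because $\p_iz[\pi]$ is tangent to $\mathcal M_\eps$. The left side controls $b_i'$ and $b_i''$, by the embedding. For either type of reference state, $\pi_x(x)=v(x)$ gives $\xi_i(x)=(\p_i\eta_x)(x)$, which controls $b_i$. By \eqref{eq:lin} and Lemma~\ref{lem:near},
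\begin{equation}\label{eq:xi}
|\xi|\lesssim\Sigma+|\bn[\eta_x](x)|.
\end{equation}
Also $\|\Sigma\|\lesssim\fd$, since $\Sigma\lesssim1$ on $\{d>T\}$ and $\omega=1$ outside $X_0$.

For $d(x)>T$ and $|y|\leq1$, let
\[
\mathsf m(x,y)=|\pi_x-\pi_{x+y}|_{C^2(B(x,2))}+\eps^{-1}|a[\pi_x-\pi_{x+y}]|_{C^0(B(x,2))}.
\]
This is $O(1)$ by \eqref{eq:veps}. For $x\notin X$ we can integrate along the segment from $x$ to $x+y$. Thus
\[
\mathsf m(x,y)\lesssim\mathbf 1_X(x)+\int_0^1|\xi|(x+ty)\,dt,\qquad
|a[\eta_x](x+y)|\leq|Y(x+y)|+\eps\,\mathsf m(x,y).
\]
Put $\mathsf m_*=\sup_y\|\mathsf m(\cdot,y)\|<\infty$. By Minkowski's inequality, the left side of \eqref{eq:stiff} is $\lesssim\fy+\eps\mathsf m_*$. Then \eqref{eq:X} and \eqref{eq:xi} give $\mathsf m_*+\|\xi\|\lesssim\fd+\eps\mathsf m_*$. Absorbing the last term proves \eqref{eq:stiff} and the bound on $\xi$.

For $y=0$, the middle term of \eqref{eq:soft} is controlled by \eqref{eq:lin} and $\eta_x(x)=0$. For general $y$ and $x\notin X_0$, use $\eta_x=\eta_{x+y}+(\pi_{x+y}-\pi_x)$. For $x\in X_0$ with $d(x)>T$, use the pointwise bound $O(1+|\bn[v](x+y)|)$ and $|a|\leq|Y|+C\eps$. The remaining components of $\by[\eta_x]$ are $Y$ and local averages of $\eta_x$.
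\end{proof}

Call a quantity \emph{negligible} if it is $O(\fy\fd+\eps\fd^2)$. Expand \eqref{eq:tilde} at a point $x$ with $d(x)>T$, about $\pi=\pi_x$. Since $S[\pi]$ and $\bn[\pi]$ are $O(\eps)$, we get
\begin{equation}\label{eq:taylor}
\tilde\ell[v]=\ell_1+\eps^{-1}|Y|^2+\Sigma^2+O\bigl(|\bn[\eta_x]|\,|\by[\eta_x]|+\eps|\by[\eta_x]|^2\bigr),\qquad
\ell_1=\tilde\ell[\pi]+\tilde\ell'[\pi]\eta_x.
\end{equation}
The degree bounds after \eqref{eq:tilde} make this valid even though $\nabla p$ and $a$ are unbounded. By Lemma~\ref{lem:rigid}, the integral of the error against $\omega f$ is negligible.

\subsection{Why the first-order terms cancel}

\begin{lemma}\label{lem:first}
The integral $\int\omega f\ell_1$ is negligible.
\end{lemma}

\begin{proof}
If $\pi_x$ is constant, then $\ell_1(x)=0$. So only crystals matter.

\emph{Step 1: currents for a fixed crystal.}
Let $\mathcal L$ be the linearization of $v\mapsto e^{\eps v}\tilde\ell[v]$ at $v_\eps$. By \eqref{eq:veps} and \eqref{eq:tilde}, $\mathcal L=\mathcal L^0+\eps\mathcal L^1$. Here $\mathcal L^0\eta$ is linear in $\bn[\eta]$ and independent of $\eps$, while $\mathcal L^1\eta$ is linear in $(\eta,\by[\eta])$. Both operators commute with $\Gamma$ and have uniformly smooth periodic coefficients. By (C2), $\int\mathcal L\eta=0$ for compactly supported $\eta$. Letting $\eps\to0$ gives the same for $\mathcal L^0$, and hence for $\mathcal L^1$. Property (C3) says that
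\begin{equation}\label{eq:stress}
\text{the periodic function }\ \mathcal L(x_i\p_jv_\eps)-x_i\mathcal L(\p_jv_\eps)\ \text{ has mean zero.}
\end{equation}
For an operator of the form $\p_k\Theta_k$ with periodic coefficients, this mean equals the mean of $\Theta_i(\p_jv_\eps)$.

We can move derivatives onto the coefficients by the product rule. We can also move convolution with any kernel $\mathsf k$, using $\check{\mathsf k}(y)=\mathsf k(-y)$ and
\[
b\,(\mathsf k*g)-(\check{\mathsf k}*b)\,g=-\p_i\int_0^1\!\!\int y_i\,b(x+(1-t)y)\,g(x-ty)\,\mathsf k(y)\,dy\,dt.
\]
This writes $\mathcal L^1\eta$ as $\p_i\Theta_i^1\eta$ plus a multiple of $\eta$. The multiple vanishes because $\int\mathcal L^1\eta=0$. We average all currents over the six rotations to make them $\Gamma$-equivariant.

In $\mathcal L^0$ we move only the convolutions. This leaves the divergence of a current linear in $a[\eta]$, plus $b\cdot a[\eta]$ for a periodic equivariant vector field $b$. The mean of $b$ is zero, so $b=\nabla b_1+\nabla^\perp b_2$ with $b_1,b_2$ invariant and of mean zero. Since $a$ is a gradient, $\nabla^\perp b_2\cdot a=-\operatorname{div}(b_2a^\perp)$. The condition $\int\mathcal L^0\eta=0$ gives $A\Delta b_1=0$, so $b_1=\nu\phi$ for some $\nu\in\R$. Now take the trace of \eqref{eq:stress} as $\eps\to0$. The divergences contribute nothing, because $a[\p_j\phi]=0$. The remaining term is $\nu\nabla\phi\cdot\nabla A(x_i\p_i\phi)=-2\nu|\nabla\phi|^2$. Hence $\nu=0$, and
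\begin{equation}\label{eq:theta}
\mathcal L\eta=\p_i\Theta_i\eta,\qquad\Theta\eta=\Theta^0(a[\eta])+\eps\Theta^1\eta.
\end{equation}
The current $\Theta^0$ is built from values and unit-range averages of $a[\eta]$. The current $\Theta^1$ is built in the same way from $\eta,\nabla\eta,\nabla^2\eta$.

By (C1), the function $e^{\eps v_\eps}\tilde\ell[v_\eps]=O(\eps)$ has mean zero. Solving the periodic Poisson equation writes it as $\p_i\mathsf j_i$, with $\mathsf j=O(\eps)$ equivariant.

Transport $\mathsf j$ and $\Theta$ to each crystal $\pi=v_\eps\circ g+b$, multiplying by $e^{\eps b}$. The results $\mathsf j_\pi,\Theta_\pi$ are well defined by equivariance. All our kernels are derivatives of radial functions, so rotations only recombine a finite list of them. Derivatives of $\Theta_\pi$ with respect to $\pi$ therefore act on smooth coefficients and retain the form \eqref{eq:theta}.

\emph{Step 2: a varying crystal.}
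Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\rho_0]$ and to $0$ on $[2\rho_0,\infty)$. Put $\vartheta=\omega\,\chi(\operatorname{dist}(z[v],\mathcal M_\eps))$. Then $|\nabla\vartheta|\lesssim\mathbf 1_X$, and $(\omega-\vartheta)\ell_1$ vanishes outside $X$. Since $|\ell_1|\lesssim\eps+|\bn[\eta_x]|+\eps|\by[\eta_x]|$, replacing $\omega$ by $\vartheta$ has negligible cost, by \eqref{eq:X} and Lemma~\ref{lem:rigid}.

Let $\mathcal K(x)=(\mathsf j_{\pi_x}+\Theta_{\pi_x}\eta_x)(x)$. Because $\eta_x(x)=0$, the chain rule gives
\begin{equation}\label{eq:chain}
f\ell_1=\p_i\mathcal K_i-(\p_{\xi_i}\Theta_{\pi,i})\eta_x-\Xi_i[\xi_i],\qquad\Xi[\xi]=\p_\xi\mathsf j_\pi-\Theta_\pi\xi.
\end{equation}
Here $\p_\xi$ is the derivative along a tangent vector $\xi$ to the four-dimensional manifold of crystals. Multiply by $\vartheta$ and integrate. The first term gives $-\int\nabla\vartheta\cdot\mathcal K$. By \eqref{eq:theta}, \eqref{eq:X}, and Lemma~\ref{lem:rigid}, this and the second term are negligible.

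\emph{Step 3: the last term.}
For a fixed crystal and a fixed tangent vector $\xi$, the field $\Xi[\xi]$ is divergence free, since both of its terms have divergence $\mathcal L\xi$. It is locally $O(\eps)$ with all derivatives, since $a[\xi]=O(\eps)$. We construct a stream function $\Psi[\xi]$, linear in $\xi$, with $\Xi=(\p_2\Psi,-\p_1\Psi)$.

At $\pi=v_\eps$ the tangent space is spanned by $1$, the $\p_jv_\eps$, and $x^\perp\cdot\nabla v_\eps$. The fields $\Xi[1]$ and $\Xi[\p_jv_\eps]$ are periodic. The first has mean zero by sixfold symmetry, and the others have mean zero by \eqref{eq:stress}. We take their periodic stream functions of mean zero.

Translation by a period $l$ changes $x^\perp\cdot\nabla v_\eps$ by $l^\perp_j\p_jv_\eps$. So $\Xi[x^\perp\cdot\nabla v_\eps]$ differs by a periodic field from the field with stream function $x_j^\perp\Psi[\p_jv_\eps]$. This periodic field is divergence free and has sixfold symmetry, so it has a periodic stream function of mean zero. Adding that function to $x_j^\perp\Psi[\p_jv_\eps]$ defines $\Psi[x^\perp\cdot\nabla v_\eps]$.

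By construction $\Psi$ is $\Gamma$-equivariant, so it transports to all crystals. For each point of the plane, it is a one-form on the manifold of crystals. Writing $d\Psi$ for its exterior derivative, we have
\[
\Xi_i[\xi_i]=\p_2\bigl\{\Psi_{\pi_x}[\xi_1](x)\bigr\}-\p_1\bigl\{\Psi_{\pi_x}[\xi_2](x)\bigr\}-d\Psi(\xi_2,\xi_1).
\]
Equivariance reduces all bounds to one cell, so $|\Psi[\xi_i]|\leq C\eps f|\xi|$ and $|d\Psi(\xi_2,\xi_1)|\leq C\eps f|\xi|^2$. One more integration by parts gives
\[
\Bigl|\int\vartheta\,\Xi_i[\xi_i]\Bigr|\lesssim\eps\|\mathbf 1_X\|\,\|\xi\|+\eps\|\xi\|^2\lesssim\eps\fd^2.
\]
After multiplication by $\vartheta$, each current used here is integrable and has integrable divergence. So there are no boundary terms at infinity.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Exact certificate]\label{thm:cert}
There are $T,L,\eps_0,\kappa_2>0$ such that, for $0<\eps\leq\eps_0$ and every admissible $f$,
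\begin{equation}\label{eq:lower}
\boxed{D-2c_\eps\tau_\eps Q+c_\eps\tau_\eps^2I+\frac M{40\eps}\geq\kappa_2\eps^3\Bigl(\fd^2+\int_{d\leq T}f\cE\Bigr).}
\end{equation}
The left side vanishes exactly when $f$ is a positive multiple of a rigid motion of $f_\eps^{\rm hex}$.
\end{theorem}

\begin{proof}
Integration by parts gives
\[
\int f\ell=\int(1-\omega)f\ell+\int\omega f\tilde\ell-\int f\,\nabla\omega\cdot J.
\]
We use \eqref{eq:crude} for the first term, and \eqref{eq:taylor} with Lemma~\ref{lem:first} for the second.

For the third term, $|J(x)|\leq C(1+\int_{B(x,1)}|p|^4)$. On $\{T-1\leq d\leq2T+1\}$ there are two bounds,
\[
|p|^4\leq2\cE,\qquad|p|^4\leq C(1+\Sigma^2)+O(|\bn[v]|^2).
\]
The first holds once $\eps L^2\leq1$. The second follows from \eqref{eq:coercive} and $|p-\nabla w|\leq CL$. The integral of $f|\bn[v]|^2$ over this set is $O(\fy^2+\eps^2\fd^2)$, which is negligible. Combine the two bounds with weights $1-\omega$ and $\omega$. Since $|\nabla\omega|\leq1/T$, a large fixed $T$ gives
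\begin{equation}\label{eq:assembled}
\int f\ell\geq\frac{\kappa_1}2\int(1-\omega)f\cE+\int\omega f\Bigl(\frac{|Y|^2}\eps+\frac{\Sigma^2}2\Bigr)-C\int_{X_0}f-O(\fy\fd+\eps\fd^2).
\end{equation}

For $x\in X_0$, let $x_0$ be a nearest point of $\{|p|\geq L\}$. By \eqref{eq:sup},
\[
f(x)\leq2f(x_0)\leq CL^{-2}\int_{B(x,3T+1)\cap\{d\leq1\}}f(1+\cE).
\]
Integrate over $X_0$. For large $L$ we can absorb the term containing $\int f$, and we obtain $\int_{X_0}f\leq CT^2L^{-2}\int_{d\leq1}f\cE$. Fix $L$ so large that half of the first term in \eqref{eq:assembled} is at least $(C+1)\int_{X_0}f$. Since $\cE\geq\frac1{2\eps}|Y|^2-C\eps$, there is $\kappa>0$ with
\[
\int f\ell\geq\kappa\Bigl(\eps^{-1}\fy^2+\fd^2+\int_{d\leq T}f\cE\Bigr)-O(\fy\fd+\eps\fd^2).
\]
Finally, $\fy\fd\leq\sqrt\eps\,(\eps^{-1}\fy^2+\fd^2)$. This proves \eqref{eq:lower} for small $\eps$.

If the left side of \eqref{eq:lower} vanishes, then $\fd=0$. By \eqref{eq:X} the set $X$ is empty, and by \eqref{eq:soft} we have $\xi=0$. So $\pi_x$ is independent of $x$, and $v(x)=\pi_x(x)$ shows that $v$ is a reference state. It is not constant, so it is a crystal. The converse is (C1).
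\end{proof}

\section{The matching upper construction}

\subsection{The Fourier profile}

We evaluate $G$ in \eqref{eq:reduced} at $\eps=0$, $\lambda=1$, $\beta=\frac18$. For $v=\phi$, use \eqref{eq:shells}, $s=\frac12\nabla\phi\cdot\nabla r$, and
\[
\phi_1\phi_3=2\phi_1+2\phi_4+\phi_7,\qquad\phi_1\phi_4=\phi_1+2\phi_3+\phi_7+\phi_9.
\]
The cell means we need are
\[
\begin{array}{c|ccccccc}
\text{function}&\phi r&s&\phi^2r&rq&r^2&hs&\phi rq\\\hline
\text{mean}&6&3&30&30&54&12&45
\end{array}
\]
Let a subscript $K$ denote a Fourier coefficient, and put $n=|K|^2$. Since $B=\nabla(\frac74r-\frac14\phi^2)$, formula \eqref{eq:ell} gives
\begin{equation}
G=\frac{399}8+6\alpha^2+\frac{15}2\alpha+\sum_{n>1}\bigl(n(n-1)^2\psi_K^2+g_K\psi_K\bigr),
\end{equation}
where the sum runs over lattice vectors $K$ and
\begin{align*}
g_K={}&n(1-n)\bigl(\tfrac74r-\tfrac14\phi^2\bigr)_K-\tfrac n4(r+\phi^2)_K\\
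&+\tfrac1{20}\sum_{j=0}^5\bigl(q_{K-k_j}\,k_j\cdot K+r_{K-k_j}(k_j\cdot K)^2\bigr).
\end{align*}
Only four shells contribute:
\[
\begin{array}{c|cccc}
n&3&4&7&9\\\hline
\text{number of modes}&6&6&12&6\\
g_K&261/20&121/5&-7/20&-3/10\\
\text{critical }\psi_K&-87/160&-121/360&1/1440&1/3840
\end{array}
\]
The critical value of $\alpha$ is $-\frac58$, and at the critical point $G/6=\frac{7851}{25600}$. The equation $\mathcal F=0$ then gives $\beta=\frac18-\frac{7851}{25600}\eps+O(\eps^2)$. Hence
\begin{equation}\label{eq:ceps}
c_\eps=1-\frac\eps8+\frac{8251}{25600}\eps^2+O(\eps^3).
\end{equation}

For $f_\eps^{\rm hex}$, the quantities $I/\eps^2$, $Q/\eps^2$, $D/\eps^2$, $M/\eps^4$, taken per unit area, are analytic in $\eps$. Their values at $0$ are $6,6,6,30$. So $\sigma_\eps=\sigma[f_\eps^{\rm hex}]=\sqrt5\,\eps+O(\eps^2)$ is analytic and has an analytic inverse near $0$. Decrease $\eps_0$ accordingly, and define
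\begin{equation}
c(\sigma_\eps)=\cR[f_\eps^{\rm hex}].
\end{equation}
By (C1),
\begin{equation}\label{eq:legendre}
c_\eps=c(\sigma_\eps)+\frac{\sigma_\eps^2}{40\eps}.
\end{equation}
Moreover,
\[
\frac\eps8+\frac{\sigma_\eps^2}{40\eps}=\frac{\sigma_\eps}{4\sqrt5}+\frac{(\sigma_\eps-\sqrt5\,\eps)^2}{40\eps}=\frac{\sigma_\eps}{4\sqrt5}+O(\eps^3).
\]
Together with \eqref{eq:ceps}, this proves the expansion in \eqref{eq:result}.

\subsection{Gaussian envelope and positive heat time}\label{sec:envelope}

Let $\mu_R$ have density proportional to $f_\eps^{\rm hex}(x)e^{-|x|^2/2R^2}$. Completing the square shows that
\[
(\mu_R*\gamma_t)(x)\ \propto\ \gamma_{R^2+t}(x)\,(f_\eps^{\rm hex}*\gamma_{bt})(bx),\qquad b=\frac{R^2}{R^2+t}.
\]
Let $R\to\infty$ and $t=1/R$. The periodic function $f_\eps^{\rm hex}*\gamma_{bt}$ converges smoothly to $f_\eps^{\rm hex}$. The Gaussian factor adds $-x/(R^2+t)$ to $\nabla u$ and $-\mathbf 1/(R^2+t)$ to $\nabla^2u$, and all moments of these terms tend to zero. Gaussian averages of the periodic terms tend to cell means. Hence $\cR$ and $\sigma$ converge to their values for $f_\eps^{\rm hex}$.

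\section{Sharp constants, equality, and stability}

Set $\sigma_0=\sigma_{\eps_0}$ and $\Lambda_0=1/(40\eps_0)$. For a given $\eps$ and $R>0$, measure the local distance from the crystal by
\[
\delta_R(x)=\min\Bigl\{1,\ \inf_{\tilde f}\|\log f-\log\tilde f\|_{L^2(B(x,R))}\Bigr\},
\]
where $\tilde f$ ranges over positive multiples of rigid motions of $f_\eps^{\rm hex}$.

\begin{theorem}[Hexagonal extremizers]\label{thm:main}
Let $0<\eps\leq\eps_0$, and put $\sigma=\sigma_\eps\in(0,\sigma_0]$, $\Lambda=1/(40\eps)\geq\Lambda_0$, and $C_\Lambda=c_\eps$. Let $f$ be admissible.
\begin{enumerate}
\item[(a)] We have $I(I''+\Lambda M)\geq C_\Lambda(I')^2$.
\item[(b)] If $\sigma[f]\leq\sigma$, then $II''\geq c(\sigma)(I')^2$.
\item[(c)] Equality holds in (a) or (b) exactly when $f$ is $f_\eps^{\rm hex}$ up to a rigid motion, a dilation, and a constant factor. Both constants are sharp, and neither is attained, in the class $f=\mu*\gamma_t$.
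\item[(d)] Suppose $\sigma[f]\leq\sigma$, and dilate $f$ so that $Q/I=\tau_\eps$. Then for every $R>0$,
\begin{equation}
\frac1I\int f\,|\nabla\log f|^2\,\delta_R^2\leq C(\sigma,R)\Bigl(\frac{II''}{(I')^2}-c(\sigma)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Dilations preserve $\cR[f]$ and $\sigma[f]$, so assume throughout that $Q/I=\tau_\eps$. By \eqref{eq:F} and \eqref{eq:legendre},
\begin{equation}\label{eq:deficit}
\frac F{\tau_\eps^2I}=\cR[f]+\Lambda\sigma[f]^2-C_\Lambda=\cR[f]-c(\sigma)+\Lambda\bigl(\sigma[f]^2-\sigma^2\bigr).
\end{equation}
Theorem~\ref{thm:cert} gives (a), (b), and the equality cases. A crystal is not integrable on $\R^2$, so no $\mu*\gamma_t$ gives equality. Section~\ref{sec:envelope} proves that (a) is sharp. For (b), apply it with $\eps'<\eps$, so that the constraint holds strictly, and let $\eps'\uparrow\eps$.

For (d), let constants depend on $R$. By \eqref{eq:lower} and \eqref{eq:deficit}, it suffices to prove
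\[
\int f|p|^2\delta_R^2\lesssim\fd^2+\int_{d\leq T}f\cE.
\]
Let $X_R$ be the closed $R$-neighborhood of $X$. The set $X$ is a union of unit discs. If $x\in X_R\setminus X$, a nearest point of $X$ lies in one of these discs, and $f$ is comparable to $f(x)$ on that disc. Hence $\int_{X_R}f\lesssim\int_Xf\lesssim\fd^2$. Since $|p|^2\leq L^2+C\cE\mathbf 1_{\{d=0\}}$, this controls the integral over $X_R$.

Now take $x\notin X_R$. If $\pi_x$ is constant, then $p(x)=\nabla\eta_x(x)$. If $\pi_x$ is a crystal, then $|p(x)|\leq L$ and, for $|y|\leq R$,
\[
|\eta_x(x+y)|=|(\pi_{x+y}-\pi_x)(x+y)|\lesssim\int_0^1|\xi|(x+ty)\,dt.
\]
In both cases \eqref{eq:soft} gives the required bound.
\end{proof}

The densities proportional to $e^{\eps\phi}$ used in \cite{ZFGW} have contrast $\sqrt5\,\eps+O(\eps^2)$ and ratio $1-\eps/4+O(\eps^2)$. The theorem shows that they are optimal to first order among all admissible densities of the same contrast. They are not exact extremizers for small $\eps$, because they lack the higher shells found in Section~4.1.

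\section{Power convexity and open directions}

For $\nu>0$, the sign of $(I^\nu)''$ is the sign of $II''-(1-\nu)(I')^2$. So on any time interval where the contrast is at most $\sigma\leq\sigma_0$, the function $I^\nu$ is convex whenever
\begin{equation}
\boxed{\nu\geq1-c(\sigma)=\frac\sigma{4\sqrt5}-\frac{8251}{128000}\sigma^2+O(\sigma^3).}
\end{equation}
No smaller positive exponent works for all such flows.

The main open question is whether the hexagonal branch remains optimal as $\Lambda$ decreases to $0$, which would identify $c_*$. The quadratic truncation of \eqref{eq:result} has minimum about $0.9515$, near the upper bound $0.9418$ of \cite{AH}. This suggests that their numerical profile approximates the continuation of our branch, but it is not a proof. It would also be useful to have an explicit value of $\sigma_0$, and to know which lattices, if any, are extremal in higher dimensions, where four-wave resonances no longer split into opposite pairs.

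\end{document}
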